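# The Minimax Regret of Posterior Inference from Prior Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior ratio estimation compares two posteriors when the likelihoods are known and the priors can only be sampled. Its theory covers the regime in which likelihood-weighted samples approximate the posteriors well, which in high dimension can take exponentially many samples. We determine what is achievable whether or not this regime has been reached. For arbitrary likelihoods, and for losses that include ratio estimation and denoising, the minimax regret equals the largest amount by which substituting empirical priors for the true ones lowers the Bayes risk. The equality has leading constant one. It holds up to a factor $K$ in the sample size and an additive error $O((\log K/K)^{1/4})$ that does not depend on the likelihoods. A new estimator attains this regret, and likelihood weighting can need exponentially more samples. We apply the result to obtain exact limiting learning curves for posterior ratio estimation with Gaussian likelihoods and for denoising a discrete memoryless channel.

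## 1 Introduction

In many inference problems the measuring device is well understood but the quantity being measured is not. The likelihood can be written down, while the prior is available only through simulations or past experiments. Liu, Zhang, Yi and Kolar [1] consider comparing two posteriors in this situation. Their method, posterior ratio estimation (PRE), weights each prior sample by its likelihood and fits a log-linear model of the posterior ratio. They study its consistency and asymptotic normality for a fixed problem as the number of prior samples grows.

Likelihood weighting is a form of importance sampling, whose cost is well understood. It typically needs about $e^{\mathrm{KL}}$ samples, where KL is the divergence of the posterior from the prior [2]. With fewer samples the weights collapse onto a few points [3]. These results concern one algorithm. Lower bounds for all algorithms are known for particular tasks. For example, Goldfeld et al. [4] use channel codes to show that estimating the entropy of a Gaussian-smoothed prior needs exponentially many samples.

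However, collapse of the weights does not mean that a problem is hard. A very accurate sensor makes the weights collapse, yet it also makes the prior nearly irrelevant. So a basic question remains. Given the likelihoods, the loss and a number of prior samples, how close can *any* method come to a Bayesian who knows the priors?

We answer this question for all likelihoods. The minimax regret equals the worst-case *optimism* of the empirical priors, that is, the expected amount by which their Bayes risk falls below the true one (Theorem 1). It also equals the worst-case value of an oracle that reveals a latent variable whenever its information density exceeds the logarithm of the sample size (Theorem 2). The second form is a single maximization over priors, like a capacity formula, and we evaluate it exactly in two high-dimensional problems (Theorems 3 and 4).

## 2 Posterior Inference from Prior Samples

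### 2.1 Problem Setting

Each of two independent sides $j\in\{p,q\}$ has a latent variable $X_j$ and an observation $Y_j$, with values in standard Borel spaces. The priors $P$ of $X_p$ and $Q$ of $X_q$ are unknown and unrestricted. We are given

- the likelihoods $l_j(y|x)$, which are jointly measurable densities with respect to $\sigma$-finite measures written $dy$;
- $n_p$ samples from $P$ and $n_q$ samples from $Q$, independent of each other and of the pairs $(X_j,Y_j)$;
- the observations $Y_p,Y_q$.

A *rule* $\alpha$ maps the observations to an action, which incurs a loss depending on $(X_p,X_q)$. Let $L(\alpha;P,Q)$ be its expected loss and $B(P,Q)=\inf_\alpha L(\alpha;P,Q)$ the Bayes risk. An *estimator* $\hat\alpha$ builds a rule from the prior samples, possibly with randomization. For $\mathbf n=(n_p,n_q)$, the minimax regret is
$$R(\mathbf n)=\inf_{\hat\alpha}\sup_{P,Q}\big[\mathbb E\,L(\hat\alpha;P,Q)-B(P,Q)\big].$$
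We drop the index $j$ when a statement applies to either side.

### 2.2 Loss Model

The following assumption is in force throughout.

**Assumption 1.** There are measurable maps $\Phi_j$ into the unit balls of separable Hilbert spaces $H_j$, with $D=\dim H_p<\infty$. Each action is a bilinear form $a$ with $|a(u,v)|\le\|u\|\|v\|$, and its loss is $a(\Phi_p(x_p),\Phi_q(x_q))$.

Problems with a single prior correspond to $\Phi_p\equiv1$ and $D=1$. Up to scaling, they include every bounded loss with finitely many actions, and squared error for any bounded Hilbert-valued function of the latent variable.

For ratio estimation, take features $f(x)\in\mathbb R^d$ with $\|f\|\le F$. An action is a function $r(x)=\exp(\langle\delta,f(x)\rangle-c)$ with $\|\delta\|\le\Lambda$ and $|c|\le\Lambda F$. We use the standard Kullback–Leibler loss for density ratios [5],
$$-\log r(x_p)+r(x_q)-1.\tag{1}$$
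Minimizing its posterior expectation over $c$ gives the population objective of [1],
$$-\langle\delta,\mathbb E[f(X_p)|Y_p]\rangle+\log\mathbb E[e^{\langle\delta,f(X_q)\rangle}|Y_q].\tag{2}$$
The ratio model need not be correct.

**Proposition 1.** After division by a constant depending only on $\Lambda F$, the loss (1) satisfies Assumption 1 with $D=d+1$.

*Proof.* Rescale so that $F=1$. Put $\Phi_p=(1,f)/\sqrt2$ and $\Phi_q=e^{-1/2}\bigoplus_{i\ge0}f^{\otimes i}/\sqrt{i!}$. Then $1$ and $\langle\delta,f\rangle$ are linear functionals of $\Phi_p$ of norm at most $\sqrt2\max(1,\Lambda)$. Also $1$ and $e^{\langle\delta,f\rangle}$ are linear functionals of $\Phi_q$ of norm at most $e^{(1+\Lambda^2)/2}$. ∎

Let $h(u,v)=\inf_a a(u,v)$, which is 1-Lipschitz in each argument on the unit balls. Write $\theta_\nu(y)=\mathbb E_\nu[\Phi(X)|Y=y]$ for the posterior mean under a prior $\nu$. By independence of the sides,
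$$B(P,Q)=\mathbb E\,h(\theta_P(Y_p),\theta_Q(Y_q)).\tag{3}$$

### 2.3 The Estimator

Fix $\mathbf n$ and $\varepsilon\le1/2$ with $1/\varepsilon$ an integer. The estimator uses $O(\varepsilon^{-4}\log(1/\varepsilon))\,\mathbf n$ samples when $n_q\ge D$.

We first fix a way to turn forecasts of $\Phi_p,\Phi_q$ into an action. Let $\bar u$ be the point nearest to $u$ in an $\varepsilon$-net of the unit ball of $H_p$ with at most $(3/\varepsilon)^D$ points. The actions have a countable subset that is dense for pointwise convergence. Let $a[u,v]$ be its first member with $a(\bar u,v)<h(\bar u,v)+\varepsilon$. On the unit balls,
$$a[u,v](u',v')\le h(u',v')+3\varepsilon+2\|u-u'\|+2\|v-v'\|.\tag{4}$$

**Stage 1.** On each side, draw $m=2n\varepsilon^{-4}$ prior samples $x_i$ and independent uniform variables $U_i$ on $(0,1)$. Put $k=\varepsilon^{-2}$ and define
$$\sigma_i(y)=\frac{l(y|x_i)}{U_i},\qquad t(y)=\text{the $(k+1)$-th largest }\sigma_i(y),\qquad \eta(y)=\frac1k\sum_{\sigma_i(y)>t(y)}\Phi(x_i).$$
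The samples describe the part of the posterior where the likelihood lies below $t(y)$. We control the rest through the *collision functional*
$$\kappa(\nu)=\iiint\min\Big\{w,\,w',\,\frac{ww'}{t(y)}\Big\}\,\nu(dx)\,\nu(dx')\,dy,\qquad w=l(y|x),\ w'=l(y|x').$$
Terms divided by $t(y)$ are omitted when $t(y)=0$. The functional is convex, because the inner double integral equals
$$\frac1t\Big(\int\min(l,t)\,d\nu\Big)^2+\int_t^\infty\nu(l>w)^2\,dw.$$
The initial set of candidate priors is the convex set $\mathcal C=\{\nu:n\kappa(\nu)<\varepsilon\}$.

With a fresh uniform variable $U$, define the *assisted forecast*
$$\Psi=\begin{cases}\Phi(X)&\text{if }U\,l(Y|X)>t(Y),\\ \eta(Y)&\text{otherwise.}\end{cases}$$
Let $G(\nu_p,\nu_q)$ be the expected loss of $a[\Psi_p,\Psi_q]$ under the priors $\nu_p,\nu_q$, with the Stage 1 data held fixed. This action looks at the latent variables, so it is not a rule. It serves as a benchmark whose risk is affine in each prior.

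**Stage 2.** Put $\operatorname{mmse}(\nu)=\mathbb E_\nu\|\Phi(X)-\theta_\nu(Y)\|^2\in[0,1]$ and $M(\mathcal C)=\sup_{\nu\in\mathcal C}\operatorname{mmse}(\nu)$.

**Proposition 2.** For every nonempty convex set $\mathcal C$ of priors, there is a measurable function $\theta_{\mathcal C}$ with values in the unit ball such that
$$\mathbb E_\nu\|\theta_{\mathcal C}(Y)-\theta_\nu(Y)\|^2\le M(\mathcal C)-\operatorname{mmse}(\nu)\quad\text{for all }\nu\in\mathcal C.$$

*Proof.* Fix a probability measure equivalent to $dy$. The functions $\theta$ with values in the unit ball form a weakly compact convex subset of its $L^2$ space. The quantity
$$\mathbb E_\nu\|\Phi(X)-\theta(Y)\|^2=\operatorname{mmse}(\nu)+\mathbb E_\nu\|\theta(Y)-\theta_\nu(Y)\|^2$$
is affine in $\nu$. In $\theta$ it is convex and norm-continuous, hence weakly lower semicontinuous. Under these conditions Fan's minimax theorem [6] gives $\min_\theta\sup_\nu=\sup_\nu\min_\theta=M(\mathcal C)$. ∎

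Let $b=\lceil C_0\varepsilon^{-2}\log(1/\varepsilon)\rceil$ for a large absolute constant $C_0$. Repeat the following round.

1. Set $\alpha(y_p,y_q)=a[\theta_{\mathcal C_p}(y_p),\theta_{\mathcal C_q}(y_q)]$ and $\Gamma(\nu,\nu')=L(\alpha;\nu,\nu')-G(\nu,\nu')$.
2. Let $\tilde P$ and $\tilde Q$ be the empirical distributions of $b$ fresh samples from $P$ and $Db$ fresh samples from $Q$.
3. Set $\mathcal C_p'=\{\nu\in\mathcal C_p:\Gamma(\nu,\tilde Q)>\Gamma(\tilde P,\tilde Q)-\varepsilon\}$. Choose $\nu_p\in\mathcal C_p'$ with $\operatorname{mmse}(\nu_p)>M(\mathcal C_p')-\varepsilon^2$.
4. Set $\mathcal C_q'=\{\nu\in\mathcal C_q:\Gamma(\nu_p,\nu)>\Gamma(\nu_p,\tilde Q)-\varepsilon\}$.
5. If $M(\mathcal C_j')\ge M(\mathcal C_j)-\varepsilon^2$ on both sides, output $\alpha$. Otherwise replace each $\mathcal C_j$ by $\mathcal C_j'$.

All candidate sets are convex. If one of them is ever empty, output a fixed action.

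### 2.4 Relationship with Likelihood Weighting and Robust Bayes Rules

The posterior under an empirical prior is the likelihood-weighted sample. So PRE, with the constraint $\|\delta\|\le\Lambda$, is the Bayes rule for the empirical priors. It can be far from minimax.

**Proposition 3.** Let the latent space be $\{\pm d^{-1/2}\}^d$ and $f(x)=x$. Let $Y=X$ with probability $1-1/d$, and let $Y$ be uniform otherwise. Under the loss (1), a rule using no samples has regret $O(1/d)$ for all priors. PRE with $o(2^d)$ samples has regret at least $\sqrt2\Lambda-o(1)$ for uniform priors.

*Proof.* Acting as if $X_j=Y_j$ achieves the smallest possible loss, $-\Lambda\|X_p-X_q\|$, with probability at least $1-2/d$. This proves the first claim and shows that $B\to-\sqrt2\Lambda$ for uniform priors. For these priors, with probability $1-o(1)$ neither observation occurs among the samples. All weights are then equal, so PRE agrees with an estimator that ignores the observations. That estimator has nonnegative risk, since $P=Q$ and $r-1-\log r\ge0$. ∎

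Several ingredients of our estimator are known. The scores $\sigma_i$ are those of priority sampling [7]. Proposition 2 is the duality between maximum entropy and robust Bayes rules [8], in the conditional form studied in [9]. The stopping criterion is a potential argument of the kind used for multicalibration [10]. The new ingredients are the collision constraint, which ties the robust rule to the minimax regret, and the alternating constraints in steps 3 and 4. The latter deal with the fact that product priors do not form a convex set.

## 3 Minimax Regret and Optimality of the Estimator

**Notation.** $\hat\nu_n$ is the empirical distribution of $n$ independent draws from $\nu$. Logarithms are natural.

### 3.1 Regret Equals Optimism

Define the worst-case optimism
$$J(\mathbf n)=\sup_{P,Q}\big[B(P,Q)-\mathbb E\,B(\hat P_{n_p},\hat Q_{n_q})\big].$$
Point masses show that $J\ge0$. In the second term, the observations are generated from the empirical priors. For the loss (1), that term is the expected fitted objective of PRE, which [1] uses as a detection score, when the observations are simulated from PRE's own samples.

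**Theorem 1.** There is an absolute constant $C$ such that, for all likelihoods, all $\mathbf n$ with $n_p\ge1$ and $n_q\ge D$, and all integers $K\ge2$,
$$J(K\mathbf n)\le R(\mathbf n)+\frac4K,\qquad R(K\mathbf n)\le J(\mathbf n)+C\Big(\frac{\log K}{K}\Big)^{1/4}.$$
The second bound is attained by the estimator of Section 2.3.

The proof is in Section 7. The first inequality is a quantitative form of a resampling argument of Shalev-Shwartz et al. [11], who show that learnability forces the empirical optimal value to converge. The second inequality is the main result.

Some slack is necessary. With $X=\pm1$, squared error and no observation, $J(1)=1$, whereas predicting half of the single sample has regret $1/4$.

The next two subsections establish the properties of Stage 1 used in the proof.

### 3.2 The True Priors Have Few Collisions

**Proposition 4.** On each side, the true prior lies in the initial set $\mathcal C$ with probability at least $1-\varepsilon$.

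*Proof.* Call the prior $P$, and put $l_P(y)=\int l(y|x)P(dx)$. Fix $y$ and let $\sigma_0$ be the score of one more independent sample. Among $m+1$ scores, at most $k+1$ strictly exceed the $(k+1)$-th largest of the others. By exchangeability,
$$\Pr(\sigma_0>t(y))\le\frac{k+1}{m+1}.$$
The integrand of $\kappa$ is at most $w\Pr_U(w'/U>t(y))$. Therefore
$$n\,\mathbb E\kappa(P)\le n\int l_P(y)\Pr(\sigma_0>t(y))\,dy\le\varepsilon^2.$$
Markov's inequality finishes the proof. ∎

### 3.3 Risk of the Assisted Forecast

At the true priors the benchmark is nearly as good as the Bayes rule. At every pair of candidate priors, someone who knows the empirical priors can nearly match it.

**Proposition 5.** (a) $\mathbb E\,G(P,Q)\le B(P,Q)+7\varepsilon$.

(b) For every outcome of Stage 1 and all $\nu_p,\nu_q$ in the initial candidate sets,
$$B(\nu_p,\nu_q)-G(\nu_p,\nu_q)\le J(\mathbf n)+4\varepsilon.$$

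*Proof.* (a) Consider the side with prior $P$. Let $\bar\Psi$ be the conditional mean of $\Phi(X)$ given the Stage 1 data, $Y$, the indicator of $\{Ul(Y|X)>t(Y)\}$, and the value of $X$ on that event. On that event, $\bar\Psi=\Psi$. On its complement, $t(Y)>0$ almost surely, and the conditional law of $X$ is proportional to
$$\min\{l(Y|x),t(Y)\}\,P(dx).\tag{5}$$

For fixed $y$, positive scores are almost surely distinct. So, given $t(y)>0$, exactly $k$ samples have a score above $t(y)$. These samples are conditionally independent, each with the law of $x_1$ conditioned on its score exceeding that value. That law is (5). Since $Y$ is independent of the samples, $\mathbb E\|\Psi-\bar\Psi\|\le k^{-1/2}=\varepsilon$.

By independence of the sides and (4),
$$\mathbb E\,G(P,Q)=\mathbb E\,a[\Psi_p,\Psi_q](\bar\Psi_p,\bar\Psi_q)\le\mathbb E\,h(\bar\Psi_p,\bar\Psi_q)+7\varepsilon.$$
The last expectation is a Bayes risk with more information than $(Y_p,Y_q)$, so it is at most $B(P,Q)$.

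(b) On each side, draw a list $z_1,\dots,z_n$ independently from $\nu$. Let $X=z_{i_0}$ for a uniform index $i_0$, and generate $Y$ from $X$. Someone who knows the list can find an index $i_*$ maximizing $l(Y|z_i)$. They can then form the forecast $\Psi'$ defined like $\Psi$, with the same $U$ and with $z_{i_*}$ in place of $X$.

If $\Psi'\ne\Psi$, then $i_*\ne i_0$ and $l(Y|z_{i_*})>t(Y)$. A union bound gives
$$\Pr(\Psi'\ne\Psi)\le n\iiint w\,\mathbf 1\{w'\ge w,\ w'>t(y)\}\,\nu(dx)\nu(dx')\,dy\le n\kappa(\nu)<\varepsilon.$$
Given the lists, $a[\Psi_p',\Psi_q']$ is a randomized rule, so its risk is at least the Bayes risk of the empirical priors. Losses lie in $[-1,1]$. Hence the expected Bayes risk of the empirical priors is at most $G(\nu_p,\nu_q)+4\varepsilon$. The definition of $J$ gives the claim. ∎

## 4 An Information-Density Form of the Regret

The information density under a prior $P$ is
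$$\imath=\log\frac{l(Y|X)}{l_P(Y)}.$$
Consider an oracle whose message $O_j$ is $X_j$ if $\imath_j>\log n_j$, and is blank otherwise. Let $B^{\mathbf n}(P,Q)$ be the Bayes risk given $(Y_p,O_p,Y_q,O_q)$, and let
$$V(\mathbf n)=\sup_{P,Q}\big[B(P,Q)-B^{\mathbf n}(P,Q)\big].$$
This quantity involves neither samples nor estimators.

**Theorem 2.** For all likelihoods and all positive integers $n_p,n_q,K$,
$$V(K\mathbf n)\le J(\mathbf n)+\frac4K,\qquad J(K\mathbf n)\le V(\mathbf n)+\frac2{\sqrt K}.$$

The proof, in Section 8, adapts threshold decoding of random codes [12] and soft covering [13]. Together with Theorem 1, it shows that $R$, $J$ and $V$ trace the same curve as functions of the logarithm of the sample size, up to a shift that depends only on the desired accuracy.

Two facts help to bound $V$. First, let $A_j$ be events determined by $Y_j$, and let $B^A$ be the Bayes risk when $X_j$ is revealed on $A_j$. This information reproduces $O_j$ unless $\imath_j>\log n_j$ and $A_j$ fails. Thus
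$$B^A\le B^{\mathbf n}+2\sum_j\Pr(\imath_j>\log n_j,\ A_j^c).\tag{6}$$
Second, for any probability density $\mu$, Markov's inequality applied to $\mu(Y)/l_P(Y)$ gives
$$\Pr\Big(\imath>\log\frac{l(Y|X)}{\mu(Y)}+\gamma\Big)\le e^{-\gamma}.\tag{7}$$

## 5 Applications

### 5.1 Application: Posterior Ratios with Gaussian Likelihoods

Gaussian likelihoods are used in the signal detection experiments of [1]. On both sides, let
$$\|X\|^2\le S,\qquad Y=X+Z,\qquad Z\sim\mathcal N(0,I_d/d),\qquad f(x)=x.$$
Fix $S,\Lambda,\rho>0$ and take $n_p=n_q=\lfloor e^{\rho d}\rfloor$. Put
$$g(s)=\sqrt s-\frac{s}{\sqrt{1+s}}.$$

**Theorem 3.** For the loss (1),
$$\lim_{d\to\infty}R(\mathbf n)=\begin{cases}\sqrt2\,\Lambda\displaystyle\max_{e^{2\rho}-1\le s\le S}g(s),&\rho<\tfrac12\log(1+S),\\[2mm] 0,&\rho>\tfrac12\log(1+S).\end{cases}$$
The limit is the same if the estimator outputs only $\delta$ and is charged the expected excess of (2) over its minimum on $\|\delta\|\le\Lambda$.

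The proof is in Section 9. The sign of $g'(s)$ is that of $1-s-s^2$, so $g$ peaks where $1+s$ is the golden ratio $\varphi$. For $S>\varphi-1$ the learning curve therefore has three phases. It is flat in $\rho$ until $n\approx\varphi^{d/2}$. It then decreases strictly. At $n\approx(1+S)^{d/2}$, which corresponds to the capacity of the Gaussian channel, it jumps to zero.

### 5.2 Application: Learning to Denoise

Let $X$ be a string of length $d$ over a finite alphabet, with an arbitrary prior. It is observed through a known discrete memoryless channel $W$ whose rows are linearly independent. We reconstruct it over a finite alphabet with loss $d^{-1}\sum_i\lambda(a_i,x_i)$, where $\min_a\lambda(a,x)=0$ for every letter $x$.

For stationary sources, vanishing regret is possible without clean samples [14]. For unrestricted priors the answer is different. Let $I(\pi)$ and $\beta(\pi)$ be the mutual information and the Bayes risk of a single channel use with input law $\pi$.

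**Theorem 4.** With $n=\lfloor e^{\rho d}\rfloor$ clean training strings and $\rho>0$,
$$\lim_{d\to\infty}R(n)=\begin{cases}\max\{\beta(\pi):I(\pi)\ge\rho\},&\rho<\max_\pi I(\pi),\\ 0,&\rho>\max_\pi I(\pi).\end{cases}$$

The proof is in Section 10.

## 6 Conclusions

When likelihoods are known and priors are sampled, the minimax regret is the optimism of the empirical priors. This remains true when the likelihood weights collapse, and it yields exact high-dimensional learning curves.

Three questions remain. Our error term is additive, so it does not give sharp rates once the regret is small. The estimator optimizes over priors, and we make no claim of computational efficiency. Finally, we have not treated two unknown priors when both feature spaces are infinite-dimensional.

## 7 Proof of Theorem 1

**Lower bound on the regret.** Fix $P,Q$ and an estimator. Draw lists of $Kn_p$ points from $P$ and $Kn_q$ points from $Q$, and use their empirical distributions as the unknown priors. The training samples and the latent variables are then selected by independent uniform indices.

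With probability at least $1-2/K$, neither latent index occurs among the training indices of its side. Given such indices, $(X_p,X_q)$ has law $P\otimes Q$ and is independent of the training samples. The conditional expected loss is then at least $B(P,Q)$. For all other indices it is at least $-1\ge B(P,Q)-2$. So the regret, averaged over the lists, is at least
$$B(P,Q)-4/K-\mathbb E\,B(\hat P_{Kn_p},\hat Q_{Kn_q}).$$
This proves the first inequality.

**Number of samples.** Every round that does not stop lowers $M(\mathcal C_p)+M(\mathcal C_q)\in[0,2]$ by more than $\varepsilon^2$. There are therefore at most $T=2\varepsilon^{-2}+1$ rounds. Since $n_q\ge D$, side $j$ uses at most $C_1n_j\varepsilon^{-4}\log(1/\varepsilon)$ samples, with $C_1$ absolute.

**The good event.** We claim that in each round, conditionally on the past, with probability at least $1-\varepsilon/T$,
$$|\Gamma(\tilde P,\tilde Q)-\Gamma(P,\tilde Q)|<\varepsilon\quad\text{and}\quad\sup_\nu|\Gamma(\nu,\tilde Q)-\Gamma(\nu,Q)|<\varepsilon.\tag{8}$$
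The function $\Gamma$ is fixed before the batches are drawn, is affine in each argument, and is bounded by 2 in absolute value. By Hoeffding's inequality given $\tilde Q$, the first bound fails with probability at most $2e^{-b\varepsilon^2/8}$.

For the second bound, associate with each net point $u$ the vector $\gamma_u(x)\in H_p$ defined by
$$\langle w,\gamma_u(x)\rangle=\mathbb E\big[a[u,\theta_{\mathcal C_q}(Y_q)](w,\Phi_q(x))\,\big|\,X_q=x\big],\qquad w\in H_p.$$
Then $\|\gamma_u\|\le1$ and
$$L(\alpha;\nu,\nu')=\mathbb E_\nu\Big\langle\Phi_p(X_p),\int\gamma_{u(Y_p)}\,d\nu'\Big\rangle,$$
where $u(y)$ is the net point nearest to $\theta_{\mathcal C_p}(y)$. The risk $G$ has the same representation, with $\Psi_p,\Psi_q$ in place of the two forecasts.

It thus suffices that at most $2(3/\varepsilon)^D$ averages, each of $Db$ independent vectors in the unit ball, be less than $\varepsilon/2$ from their means. Each expected deviation is at most $(Db)^{-1/2}\le\varepsilon/4$. By the bounded differences inequality, the total failure probability is at most $2(3/\varepsilon)^De^{-Db\varepsilon^2/32}$. The claim follows for large $C_0$.

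Let $\mathcal E$ be the event that both true priors are initial candidates and that (8) holds in every round. By Proposition 4, $\Pr(\mathcal E)\ge1-3\varepsilon$. On $\mathcal E$, the true priors survive steps 3 and 4 of every round, so no candidate set is empty.

**The last round.** Work on $\mathcal E$ and consider the round that outputs $\alpha$. Choose $\nu_q\in\mathcal C_q'$ with $\operatorname{mmse}(\nu_q)>M(\mathcal C_q')-\varepsilon^2$. By (8) and the definitions of $\mathcal C_p'$ and $\mathcal C_q'$,
$$\Gamma(P,Q)\le\Gamma(\tilde P,\tilde Q)+2\varepsilon\le\Gamma(\nu_p,\tilde Q)+3\varepsilon\le\Gamma(\nu_p,\nu_q)+4\varepsilon.\tag{9}$$
The stopping criterion and Proposition 2 give
$$\mathbb E_{\nu_j}\|\theta_{\mathcal C_j}(Y_j)-\theta_{\nu_j}(Y_j)\|^2\le2\varepsilon^2.$$
By (3) and (4),
$$L(\alpha;\nu_p,\nu_q)\le B(\nu_p,\nu_q)+(3+4\sqrt2)\varepsilon\le B(\nu_p,\nu_q)+9\varepsilon.$$
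Proposition 5(b) now gives $\Gamma(\nu_p,\nu_q)\le J(\mathbf n)+13\varepsilon$. With (9), this shows that on $\mathcal E$,
$$L(\alpha;P,Q)\le G(P,Q)+J(\mathbf n)+17\varepsilon.$$
Off $\mathcal E$, the risk of the output is at most $G(P,Q)+2$. Taking expectations and using Proposition 5(a),
$$\mathbb E\,L(\hat\alpha;P,Q)\le B(P,Q)+J(\mathbf n)+30\varepsilon.$$

For large $K$, let $1/\varepsilon$ be the largest integer with $C_1\varepsilon^{-4}\log(1/\varepsilon)\le K$. Then $\varepsilon=O((\log K/K)^{1/4})$. For bounded $K$ the inequality is trivial, since every regret is at most 2.

**Measurability.** The map $x\mapsto(l(\cdot|x),\Phi(x))$ takes values in the separable space $L^1\times H$. We may therefore round latent values to countably many representatives while changing the risks of all rules by an arbitrarily small uniform amount. Restricting to the representatives does not increase $J$. So we may assume that the latent spaces are countable.

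Each candidate set is then open in total variation, and all the functionals of priors used above are continuous. Suprema over candidates, and the choice of $\nu_p$, can thus be restricted to the countable family of finitely supported priors with rational weights. Finally, $\theta_{\mathcal C}$ minimizes a jointly Borel function that is lower semicontinuous on a compact metrizable set. Such a minimizer can be chosen measurably in the data [15]. ∎

## 8 Proof of Theorem 2

Fix $P,Q$. In both parts, each side has a list $z_1,z_2,\dots$ drawn from its prior, and $X=z_{i_0}$ for a uniform index $i_0$. The expected Bayes risk of the empirical priors is the Bayes risk of someone who sees the lists and the observations. The oracle is always defined using the original priors. We describe the side with prior $P$.

**First inequality.** Take a list of length $n$ and the oracle with threshold $\log(Kn)$. Let $O'$ be the first $z_i$ with $l(Y|z_i)>Kn\,l_P(Y)$, or blank if there is none.

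For $i\ne i_0$, the point $z_i$ is independent of $Y$. By Markov's inequality, it passes this test with probability at most $1/(Kn)$. Hence $\Pr(O'\ne O)\le1/K$. Using $O'$ in place of $O$ on both sides gives
$$\mathbb E\,B(\hat P_{n_p},\hat Q_{n_q})\le B^{K\mathbf n}(P,Q)+4/K.$$

**Second inequality.** Take a list of length $N=Kn$ and the oracle with threshold $\log n$. Revealing $O$ in addition to the list can only lower the Bayes risk. We compare the posterior means of $\Phi(X)$ given $(Y,O)$, with and without the list.

They agree if $O$ is not blank. If it is blank, they are
$$\hat\eta(y)=\frac{\sum_i\omega_i\Phi(z_i)}{\sum_i\omega_i}\quad\text{and}\quad\bar\eta(y)=\frac{\mathbb E[\omega_1\Phi(z_1)]}{\mathbb E\,\omega_1},\qquad\omega_i=l(y|z_i)\mathbf 1\{l(y|z_i)\le n\,l_P(y)\}.$$
Given the list, the density of observing $y$ together with a blank is $N^{-1}\sum_i\omega_i$. So the expected distance between the two posterior means is
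$$\int\mathbb E\Big\|\frac1N\sum_i\omega_i(\Phi(z_i)-\bar\eta)\Big\|\,dy\le\int\Big(\frac{n\,l_P(y)}{N}\,\mathbb E\big[\omega_1\|\Phi(z_1)-\bar\eta\|^2\big]\Big)^{1/2}dy\le\frac1{\sqrt K}.$$
Here the summands are independent and centered, and $\mathbb E[\omega_1\|\Phi(z_1)-\bar\eta\|^2]\le\mathbb E\,\omega_1\le l_P(y)$. Since $h$ is 1-Lipschitz in each argument,
$$\mathbb E\,B(\hat P_{Kn_p},\hat Q_{Kn_q})\ge B^{\mathbf n}(P,Q)-2/\sqrt K.$$
Subtract each of the two bounds from $B(P,Q)$ and take suprema. ∎

## 9 Proof of Theorem 3

Constants may depend on $S$ and $\Lambda$. We write $\approx$ for equality up to a term that tends to zero in probability.

**Step 1: reduction to a linear loss.** We first show that
$$\sup_P\mathbb E\|\operatorname{Cov}(X|Y)\|_{\rm op}\to0.\tag{10}$$
Let $\Sigma_\tau$ be the posterior covariance when the noise is $\mathcal N(0,I_d/\tau)$. For bounded $X$, a standard identity (see [16]) states that
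$$\frac{d}{d\tau}\mathbb E\operatorname{tr}\Sigma_\tau=-\mathbb E\operatorname{tr}\Sigma_\tau^2.$$
Hence some $\tau\in[d,d+d^{1/4}]$ has $\mathbb E\operatorname{tr}\Sigma_\tau^2\le Sd^{-1/4}$.

The noise laws at $d$ and $\tau$ have KL divergence at most $d^{-1/2}$. So the two joint laws of $(X,Y)$ are within $d^{-1/4}$ in total variation, and the two posteriors are within twice this distance on average. On a bounded set, covariance is Lipschitz in total variation. This proves (10).

For $\|\delta\|\le\Lambda$, Jensen's inequality and a second-order expansion give
$$0\le\log\mathbb E[e^{\langle\delta,X\rangle}|Y]-\langle\delta,\mathbb E[X|Y]\rangle\le C\|\operatorname{Cov}(X|Y)\|_{\rm op}.$$
Consider the linear loss $\langle\delta,x_q-x_p\rangle$, which also satisfies Assumption 1 after scaling. For every rule, its linear risk is at most the expectation of (2), which is at most its risk under (1). By (10), the three Bayes risks agree up to $o(1)$, uniformly over priors. Writing superscripts for the loss, we get
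$$R^{\rm lin}-o(1)\le R^{(2)}\le R^{(1)},\qquad J^{(1)}=J^{\rm lin}+o(1).$$

Apply Theorems 1 and 2 with $K=d$. They place all three minimax regrets between $V^{\rm lin}(d^2\mathbf n)-o(1)$ and $V^{\rm lin}(\lfloor\mathbf n/d^2\rfloor)+o(1)$. It remains to find the limit, whenever $\log n_j=\rho d+o(d)$, of
$$V^{\rm lin}=\Lambda\sup_{P,Q}\mathbb E\big[\|\psi_p-\psi_q\|-\|\theta_p-\theta_q\|\big],$$
where $\theta_j=\mathbb E[X_j|Y_j]$ and $\psi_j=\mathbb E[X_j|Y_j,O_j]$.

**Step 2: lower bound.** Take $e^{2\rho}-1<s<S$. Let $P=Q$ be $\mathcal N(0,sI_d/d)$ conditioned on $\|X\|^2\le S$, an event whose probability tends to one. For large $d$, $l_P$ is at most twice the density of $\mathcal N(0,(1+s)I_d/d)$. Hence
$$\imath/d\ge\tfrac12\log(1+s)-o_P(1).$$
So $\psi_j=X_j$ with probability tending to one, and $\mathbb E\|\psi_p-\psi_q\|\to\sqrt{2s}$.

Next,
$$\mathbb E\|\theta_p-\theta_q\|=\sup_{\|u\|\le1}\mathbb E\langle u(Y_p,Y_q),X_p-X_q\rangle.$$
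By coupling and Cauchy–Schwarz, this changes by $o(1)$ if the conditioning is removed. For the Gaussian prior, $\theta_j=sY_j/(1+s)$, so the limit is $\sqrt2\,s/\sqrt{1+s}$. Thus $\liminf V^{\rm lin}\ge\sqrt2\Lambda g(s)$. Continuity of $g$ covers the endpoints.

**Step 3: locating the oracle's messages.** Take any sequence of priors $P,Q$. Let $\Pi$ project onto the eigenvectors of $\mathbb EX_pX_p^\top+\mathbb EX_qX_q^\top$ with eigenvalue above $d^{-1/2}$. Its rank $k$ is at most $2S\sqrt d$. Write $x^\perp=x-\Pi x$. On either side, second moment bounds give
$$\|\Pi Z\|\approx0,\quad\|Z^\perp\|\approx1,\quad\langle X^\perp,Z^\perp\rangle\approx0,\quad\langle X^\perp,w\rangle\approx\langle Z^\perp,w\rangle\approx0,\tag{11}$$
for any $w$ independent of $(X,Z)$ with bounded second moment. Let $\hat s$ be the point of $[0,S]$ nearest to $\|Y^\perp\|^2-1$. Then $\hat s\approx\|X^\perp\|^2$.

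Apply (7) with $\gamma=\sqrt d$. Take $\mu$ to be the average, over $s\in\{0,S/d,\dots,S\}$, of the centered Gaussian densities with covariance $\Pi+\frac{1+s}{d}(I_d-\Pi)$. Keeping only the $s$ nearest to $\hat s$ gives
$$\imath\le\frac{d-k}2\log(1+s)+\frac k2\log d+\frac d2\Big(\frac{\|Y^\perp\|^2}{1+s}-\|Z\|^2\Big)+o_P(d)=\frac d2\log(1+\hat s)+o_P(d).$$
Fix $0<s_0<e^{2\rho}-1$ and put $A_j=\{\hat s_j\ge s_0\}$. Then $\Pr(\imath_j>\log n_j,\ A_j^c)\to0$.

Let $\xi_j=X_j$ on $A_j$ and $\xi_j=\theta_j$ otherwise. By (6), it suffices to bound
$$\mathbb E\|\xi_p-\xi_q\|-\mathbb E\|\theta_p-\theta_q\|.\tag{12}$$
If $\rho>\frac12\log(1+S)$, take $s_0>S$. The events $A_j$ are then empty and (12) is zero. From now on assume $\rho<\frac12\log(1+S)$.

**Step 4: upper bound.** Define a function of $Y_j$ by
$$\zeta_j=\Pi Y_j+\frac{\hat s_j}{1+\hat s_j}Y_j^\perp\ \text{ on }A_j,\qquad\zeta_j=\theta_j\ \text{ otherwise}.$$
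Put $s_j=\hat s_j\mathbf 1_{A_j}$, $\Delta=\|\zeta_p-\zeta_q\|$ and
$$e_j=\xi_j-\zeta_j=\mathbf 1_{A_j}\Big(\frac{X_j^\perp-\hat s_jZ_j^\perp}{1+\hat s_j}-\Pi Z_j\Big).$$
By (11), we have $\|e_j\|^2\approx s_j/(1+s_j)$ and $\langle e_p,e_q\rangle\approx0$. Also $\langle e_j,\zeta_{j'}\rangle\approx0$ for all $j,j'$. For $j=j'$ this uses
$$\langle X^\perp-\hat sZ^\perp,Y^\perp\rangle\approx\|X^\perp\|^2-\hat s\approx0.$$
Moreover, $\|\zeta_j^\perp\|^2\approx s_j^2/(1+s_j)$ on $A_j$, and $\langle\zeta_p^\perp,\zeta_q^\perp\rangle\approx0$ on $A_p\cup A_q$. Therefore
$$\|\xi_p-\xi_q\|^2\approx\Delta^2+\sum_j\frac{s_j}{1+s_j},\qquad\Delta^2\ge\sum_j\frac{s_j^2}{1+s_j}-o_P(1).\tag{13}$$

Let $u=(\zeta_p-\zeta_q)/\Delta$, with $u=0$ if $\Delta=0$. On $A_p\cup A_q$, (13) keeps $\Delta$ away from zero except with vanishing probability. Off this event, $e_p=e_q=0$. Hence $\langle u,\xi_p-\xi_q\rangle\approx\Delta$.

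Since $u$ depends only on the observations and $\mathbb E[\xi_j|Y_p,Y_q]=\theta_j$, the quantity (12) is at most the expectation of the bounded variable
$$\|\xi_p-\xi_q\|-\langle u,\xi_p-\xi_q\rangle.$$
For $c\ge0$, the function $x\mapsto\sqrt{x+c}-\sqrt x$ is nonincreasing. So by (13) this variable is at most
$$\sqrt{s_p+s_q}-\Big(\frac{s_p^2}{1+s_p}+\frac{s_q^2}{1+s_q}\Big)^{1/2}+o_P(1).$$

If both $s_j$ are positive, convexity of $s^2/(1+s)$ bounds the main term by $\sqrt2\,g((s_p+s_q)/2)$. If only one is positive, the main term equals $g$ at that value. If neither is, it vanishes. In every case it is at most $\sqrt2\max_{s_0\le s\le S}g(s)$. Letting $s_0\uparrow e^{2\rho}-1$ completes the proof. ∎

## 10 Proof of Theorem 4

The loss is the inner product of $d^{-1/2}(\mathbf 1\{a_i=a\})_{i,a}$ and $d^{-1/2}(\lambda(a,x_i))_{i,a}$. So Assumption 1 holds with $D=1$, after a scaling independent of $d$. By Theorems 1 and 2 with $K=d$, it suffices to find the limit of $V(n)$ when $\log n=\rho d+o(d)$.

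**Lower bound.** Take the prior $\pi^{\otimes d}$ with $I(\pi)>\rho$. Its Bayes risk is $\beta(\pi)$. By the law of large numbers, the oracle reveals $X$ with probability tending to one, so $B^n\to0$. When $\rho<\max I$, concavity of $I$ makes $\{I>\rho\}$ dense in $\{I\ge\rho\}$. Continuity of $\beta$ gives the lower bound.

**Upper bound.** Take any sequence of priors, and let $\pi_X$ be the empirical distribution of the letters of $X$. By Chebyshev's inequality given $X$, the empirical distribution of the pairs $(X_i,Y_i)$ is within $o_P(1)$ of $\pi_X(x)W(y|x)$. Since the rows of $W$ are linearly independent, there is a probability vector $\hat\pi=\hat\pi(Y)$ with $\hat\pi-\pi_X=o_P(1)$.

Apply (7) with $\gamma=\sqrt d$. Take $\mu$ to be the average of $\tau^{\otimes d}$ over the polynomially many empirical distributions $\tau$ of output strings. Keeping the term for the empirical distribution of $Y$ gives
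$$\imath\le d\,I(\hat\pi)+o_P(d).$$
Fix $\rho'<\rho$ and put $A=\{I(\hat\pi)\ge\rho'\}$. By (6), $B^n\ge B^A-o(1)$. Knowing $X$ allows zero loss, so $B^A$ is the contribution of $A^c$ to the Bayes risk.

Now consider the rule that acts as the Bayes rule off $A$. On $A$, it applies the single-letter Bayes rule for $\hat\pi$ to each coordinate. Its loss on $A$ is determined by the empirical distribution of the pairs and equals $\beta(\hat\pi)+o_P(1)$. Hence
$$B-B^n\le\mathbb E[\beta(\hat\pi)\mathbf 1_A]+o(1).$$
If $\rho>\max I$, choose $\rho'>\max I$, so that $A$ is empty. Otherwise the right side is at most $\max\{\beta(\pi):I(\pi)\ge\rho'\}+o(1)$. Letting $\rho'\uparrow\rho$ and using compactness of the simplex completes the proof. ∎
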